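\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\Sfive}{{\sf S5}}
\newcommand{\Lg}{{\sf L}}
\newcommand{\LIP}{{\sf LIP}}
\newcommand{\CIP}{{\sf CIP}}
\newcommand{\BAP}{{\sf BAP}}
\newcommand{\Dia}{\Diamond}
\newcommand{\dn}{{\downarrow}}
\newcommand{\Non}{\mathcal{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Classifying Lyndon Interpolation above Multi-agent S5}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine, for every finite number $n$ of agents, which consistent normal extensions of multi-agent S5 have the Lyndon interpolation property for propositional atoms. They are exactly the extensions by axioms saying that one agent knows whatever another one knows, or that an agent knows every truth. In particular, there are finitely many of them: $2$, $7$, $45$, and $500$ for $n=1,2,3,4$. Neither Kripke completeness nor finite axiomatizability is assumed. We apply the classification to commuting agents, common knowledge, and distributed knowledge. Finally, we observe that, for $n\ge3$, continuum many extensions have the weaker Craig interpolation property.
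\keywords{multi-agent systems \and Lyndon interpolation \and modal logic}
\end{abstract}

\section{Introduction}
The logic $\Sfive_n$ describes $n$ agents whose knowledge is not related in any way. Applications usually relate it, by making the modalities commute, by ranking the agents, or by adding modalities for groups. Each such choice produces a normal extension of multi-agent $\Sfive$, and for each of them one has to ask again whether interpolation holds.

The available answers concern particular logics or sufficient conditions. B\'ilkov\'a, Fussner, and Kuznets~\cite{BFK} prove the Lyndon interpolation property (\LIP) for $\Sfive_n$, even with agents counted as part of the common language. They note that their calculus accommodates axioms $\Box_a\phi\to\Box_b\phi$ if no agent occurs in two of them, and that the overlapping axioms of distributed knowledge defeat its termination argument. Murai, Liu, and Sano~\cite{MLS} obtain the Craig interpolation property (\CIP) for distributed knowledge by analytic cut. General positive methods exist for Horn-like frame conditions~\cite{Marx,Kuznets}. On the negative side, interpolation often fails for products~\cite{MarxAreces}, and it fails for common knowledge~\cite{Studer}.

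For a single transitive modality there are complete lists. Maksimova's classification of the \CIP{} above {\sf S4} was recently finished by Santschi and Vooijs~\cite{SV}, and Kurahashi~\cite{Kurahashi} settled the \LIP{} for the extensions of {\sf S4} of finite height. Above single-agent $\Sfive$, the only consistent logics with the \LIP{} are $\Sfive$ and the logic of one world (see~\cite{Maksimova,Kurahashi}). With two agents, reachability is no longer described by one transitive modality, there are infinitely many inequivalent formulas in one atom, and one cannot presume that an extension is determined by Kripke frames.

We give the complete list for any finite number of agents. Call a logic \emph{hierarchical} if it is axiomatized over $\Sfive_n$ by formulas of the forms $\Box_bp\to\Box_ap$ and $p\to\Box_ap$. Our main result, Theorem~\ref{th:main}, states that
\begin{quote}
\emph{a consistent normal extension of $\Sfive_n$ has the \LIP{} iff it is hierarchical.}
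\end{quote}
Thus, up to equivalence, comparisons of agents are the only interaction that Lyndon interpolation tolerates. This holds although interpolants may use all the agents.

The ``if'' direction is routine, and the contribution is the converse. We view the \LIP{} as a way of building new models from old ones and use it to build every finite frame that respects the comparisons provable in the logic. The difficulty is that interpolation does not say which model it builds. It only lets us forbid certain pairs of worlds from being combined. Sections~\ref{sect:generic} and~\ref{sect:fragments} use such prohibitions to reduce the number of agents. Section~\ref{sect:split} constructs, for each agent $c$, a quantity unknown to $c$ and known to everyone the hierarchy permits to know it. Section~\ref{sect:class} assembles all finite frames from these quantities.

\section{Preliminaries}
Let $A$ be a finite set of $n$ agents. A \emph{logic} is a consistent set of formulas that contains $\Sfive_n$ and is closed under modus ponens, necessitation, and substitution. The supply of atoms is enlarged whenever convenient. A logic $\Lg$ has the \LIP{} iff for every $\phi\to\psi\in\Lg$ there is a $\delta$ with $\phi\to\delta\in\Lg$ and $\delta\to\psi\in\Lg$ such that each atom occurring positively (negatively) in $\delta$ does so in both $\phi$ and $\psi$. The \CIP{} ignores the polarities. A formula is \emph{positive} iff it is built from atoms, $\bot$, and $\top$ by $\wedge$, $\vee$, $\Box_a$, and $\Dia_a$. For a word $w=a_1\dots a_k\in A^*$, we write $\Box_w$ for $\Box_{a_1}\dots\Box_{a_k}$, and likewise for $\Dia_w$.

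In a \emph{frame}, each agent $a$ has an equivalence relation $R_a$, whose classes $R_a(x)$ are the \emph{$a$-clusters}. We use a dummy agent $0\notin A$, for which $\Box_0\phi$ is $\phi$ and $R_0$ is equality, and put $D^0:=D\cup\{0\}$ for $D\subseteq A$.

\begin{definition}[Hierarchical logics]
For $a,b\in A^0$, the formula $\Box_bp\to\Box_ap$, which expresses $R_a\subseteq R_b$, is a \emph{comparison}. We write $a\le b$ iff it belongs to the logic under discussion. A logic is \emph{hierarchical} iff it is axiomatized over $\Sfive_n$ by comparisons.
\end{definition}

\begin{proposition}\label{prop:fmp}
Hierarchical logics have the finite model property. They correspond bijectively to the preorders on $A^0$ in which $0$ is a least element.
\end{proposition}
\begin{proof}
Take such a preorder and the logic axiomatized by its comparisons. The canonical frame satisfies the required inclusions. Filtrate it through a finite subformula-closed set $\Phi$: let $R_a$ be equality if $a\le0$, and otherwise agreement on all $\Box_b\psi\in\Phi$ with $b\ge a$. The inclusions persist. If $a\nleq b$, the corresponding comparison fails in the two-world frame where $R_c$ is equality for $c\le b$ and is total for all other $c$.\qed
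\end{proof}

The next statement is the bisimulation product argument of Marx~\cite{Marx}, with polarities added (cf.\ also~\cite{Kuznets,Kurahashi}).

\begin{proposition}[Horn classes]\label{prop:horn}
The logic of a nonempty class of frames defined by universal Horn sentences has the \LIP. In particular, hierarchical logics have the \LIP.
\end{proposition}
\begin{proof}
Suppose $\phi\to\psi$ has no interpolant. Call a formula \emph{shared} iff it meets the polarity conditions. By compactness, there are $\omega$-saturated models $M_1,M_2$ on frames of the class and worlds with $x_1\vDash\phi$ and $x_2\nvDash\psi$ such that $(x_1,x_2)\in Z$, where $(y,z)\in Z$ means that all shared formulas true at $y$ are true at $z$. By saturation, $Z$ is a bisimulation of the frames. With componentwise relations, $Z$ is a frame of the class. Make $p$ true at $(y,z)$ iff $p$ occurs positively in $\phi$ and $y\vDash p$, or $p$ occurs negatively in $\psi$ and $z\vDash p$. Each literal of the negation normal form of $\phi$ that is true at $y$ is then true at $(y,z)$, and similarly for $\neg\psi$ and $z$. Hence $\phi\wedge\neg\psi$ holds at $(x_1,x_2)$.\qed
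\end{proof}

For arbitrary logics we use descriptive frames in topological form~\cite{BdRV}.

\begin{definition}[Spaces]
An \emph{$\Lg$-space} is a nonempty Stone space with closed equivalence relations $R_a$ such that $\Dia_aU:=R_a(U)$ is clopen for each clopen $U$ and such that $\Lg$ is true under all clopen valuations. Let $D\subseteq A$. A set is \emph{$D$-invariant} iff it is a union of $a$-clusters for each $a\in D$, and a map is \emph{$D$-invariant} iff it is constant on these clusters. A \emph{$D$-morphism} is a continuous map $\pi$, not necessarily onto, with $\pi(R_a(x))=R_a(\pi x)$ for $a\in D$.

An \emph{$a$-block} of $M_1\times M_2$ is a product of two $a$-clusters. A relation $Z$ is \emph{full} on a block iff its intersection with the block projects onto both clusters. It is a \emph{$D$-bisimulation} iff, for each $a\in D$, it is full on all $a$-blocks that it meets. The prefix $D$ is omitted if $D=A$.
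\end{definition}

Finite frames are regarded as discrete spaces, and products carry componentwise relations. We use the following standard facts. The canonical frame of $\Lg$ is an $\Lg$-space, as is every nonempty closed invariant subset of an $\Lg$-space. Preimages under morphisms commute with all connectives. The cluster $R_a(x)$ is the intersection of the sets $\Dia_aU$ for clopen $U\ni x$. A \emph{$\Sigma$-model} is an $\Lg$-space with a clopen valuation making all formulas of $\Sigma$ true everywhere. \emph{Compactness} holds: if $\phi$ is true somewhere in a $\Sigma'$-model for each finite $\Sigma'\subseteq\Sigma$, then it is true somewhere in a $\Sigma$-model.

\section{Amalgams}
The \LIP{} is known to correspond to a strengthening of algebraic amalgamation~\cite{LSup}. We need a dual condition of this kind and prove the required direction.

\begin{definition}[Amalgam]
Let $Z\subseteq M_1\times M_2$ be a closed bisimulation between $\Lg$-spaces. An \emph{amalgam along $Z$ at $(x_1,x_2)\in Z$} is an $\Lg$-space $K$ with morphisms $\pi_i\colon K\to M_i$ and a \emph{root} $x^*\in K$ such that $\pi_ix^*=x_i$ and $(\pi_1y,\pi_2y)\in Z$ for all $y\in K$. It is \emph{plain} iff $Z=M_1\times M_2$. The logic $\Lg$ has the \emph{bisimulation amalgamation property} (\BAP) iff amalgams always exist.
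\end{definition}

\begin{lemma}[Amalgamation]\label{lem:bap}
The \LIP{} implies the \BAP.
\end{lemma}
\begin{proof}
Name each clopen $U\subseteq M_1$ by an atom $p_U$ and each clopen $V\subseteq M_2$ by an atom $q_V$. Let $\Theta$ consist of the theory of $x_1$ in the atoms $p_U$, the theory of $x_2$ in the atoms $q_V$, and all $\Box_w(p_U\to q_V)$ with $Z(U)\subseteq V$. If $\Theta$ is inconsistent, then, for some $\alpha$ and $\beta$ from the two theories, some word $w$, finitely many such pairs $(U_j,V_j)$, and fresh atoms $r_j$, the logic contains
\[
\Bigl(\alpha\wedge\Box_w\bigwedge\nolimits_j(p_{U_j}\to r_j)\Bigr)\to
\neg\Bigl(\beta\wedge\Box_w\bigwedge\nolimits_j(r_j\to q_{V_j})\Bigr).
\]
An interpolant is equivalent to a positive formula in the $r_j$. It is true at $x_1$ when $r_j$ is read as $U_j$. Since $Z$ is a bisimulation, it is true at $x_2$ when $r_j$ is read as $V_j$. But the consequent is false there. So $\Theta$ is consistent.

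Let $\Sigma$ consist of the formulas true throughout $M_1$, those true throughout $M_2$, and the above implications $p_U\to q_V$. Let $K$ be the space of maximal consistent sets containing all $\Box_w\sigma$ with $\sigma\in\Sigma$, and choose $x^*\supseteq\Theta$. The conditions $\pi_1y\in U\Leftrightarrow p_U\in y$ and $\pi_2y\in V\Leftrightarrow q_V\in y$ define morphisms. As $Z$ is closed, each $(y_1,y_2)\notin Z$ has clopen $U\ni y_1$ and $V\not\ni y_2$ with $Z(U)\subseteq V$. Hence $(\pi_1,\pi_2)$ maps $K$ into $Z$.\qed
\end{proof}

\begin{example}
Let $n=1$, let both spaces be the cluster $\{1,2\}$, and forbid only the pair $(2,1)$. In an amalgam at $(1,2)$, the root cluster also has points over $(1,1)$ and $(2,2)$. This recovers Maksimova's observation~\cite{Maksimova} that the logic of a two-world cluster lacks the \LIP.
\end{example}

For $D\subseteq A$, let $\Lg_D$ be the logic consisting of the theorems of $\Lg$ that use only agents from $D$.

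\begin{lemma}[Definable agents]\label{lem:definable}
Let $D=A\setminus\{c\}$. If $\Lg$ has the \BAP{} and contains $\Dia_cp\leftrightarrow\Dia_wp$ for some $w\in D^*$, then $\Lg_D$ has the \BAP.
\end{lemma}
\begin{proof}
Replacing $\Dia_c$ by $\Dia_w$ maps $\Lg$ into $\Lg_D$. So each $\Lg_D$-space becomes an $\Lg$-space when $R_c$ is defined by composing the relations along $w$, and each $D$-bisimulation becomes a bisimulation.\qed
\end{proof}

We shall prove by induction on $n$ that logics with the \BAP{} are hierarchical. Accordingly, \textbf{from here up to and including Lemma~\ref{lem:finite} we assume} that
\begin{enumerate}
\item $\Lg$ has the \BAP;
\item $\le$ is a partial order on $A^0$;
\item every logic with the \BAP{} and fewer than $n$ agents is hierarchical.
\end{enumerate}
A \emph{down-set} is a downward closed subset of $A$. We frequently use the down-sets
\[
\dn c:=\{a\in A\mid a\le c\},\qquad c^-:=\{a\in A\mid a<c\},\qquad A_c:=\{a\in A\mid a\ngeq c\}.
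\]

\section{Generic Sets}\label{sect:generic}
To forbid pairs without destroying a bisimulation, we need sets from which one can always escape. Let $\Non$ be the set of positive formulas $\tau(p)$ in one atom such that $p\to\tau(p)\notin\Lg$.

\begin{definition}[Generic set]
A nonempty clopen subset $O$ of an $\Lg$-space is \emph{generic} iff $\tau(O)=\varnothing$ for all $\tau\in\Non$.
\end{definition}

\begin{lemma}[Existence]\label{lem:generic}
If $U$ is a clopen neighbourhood of $x$ in an $\Lg$-space $M$, then there are a morphism of $\Lg$-spaces $\pi\colon K\to M$ and a generic $O\subseteq\pi^{-1}U$ with $x\in\pi(O)$.
\end{lemma}
\begin{proof}
Nonempty clopen subsets of preimages of generic sets are generic. In view of plain amalgams, it thus suffices to find one generic set in one space.

The set $\Non$ contains $\bot$ and is closed under $\vee$. Indeed, if $x_i\in U_i\setminus\tau_i(U_i)$ for $i=1,2$, then $p\to\tau_1\vee\tau_2$ fails at the root of a plain amalgam when $p$ is $\pi_1^{-1}U_1\cap\pi_2^{-1}U_2$. Further, by monotonicity, $O=U\setminus\tau(U)$ always satisfies $O\cap\tau(O)=\varnothing$. Compactness now gives an $\Lg$-space $M$ and a nonempty clopen $O$ contained in the closed set
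\[
Y:=M\setminus\bigcup\nolimits_{\tau\in\Non}\tau(O).
\]
Call an agent $c$ \emph{tame} iff $\tau\in\Non$ implies $\Dia_c\tau\in\Non$. The set $Y$ is invariant under all tame agents. So if all agents are tame, $O$ is generic in the $\Lg$-space $Y$.

Write $f\sqsubseteq c$ iff, in every $\Lg$-space, every $c$-cluster includes an $f$-cluster. This is a partial order: if $f\sqsubseteq c\sqsubseteq f$, then every $c$-cluster is an $f$-cluster, and so $c=f$. Suppose that $c$ is $\sqsubseteq$-minimal among the agents that are not tame. Put $N:=\Dia_cO$ and
\[
W:=\{(y,z)\mid y\in\tau(O)\text{ implies }z\in\tau(M\setminus N)\text{ for all positive }\tau\}.
\]
By compactness of clusters, $W$ is a closed bisimulation. It includes $Y\times(M\setminus N)$ by the definition of $\Non$. It misses $N\times N$, as $\tau=\Dia_cp$ shows.

We claim that $Z:=W\cup W^{-1}\cup(Y\times M)\cup(M\times Y)$ is a bisimulation. By symmetry, it is enough to consider the $f$-block of a pair $(y,z)\in Y\times M$. If $f$ is tame, the block lies in $Y\times M$. If $R_f(z)\nsubseteq N$, the block meets $W$, so $W$ is full on it. In the remaining case, $f$ is not tame and $O$ meets $\Dia_c\Box_f\Dia_cO$. Since $O\subseteq Y$, we get $p\to\Dia_c\Box_f\Dia_cp\in\Lg$. For any point $x$ of any $\Lg$-space, the closed sets $R_c(x)\cap\Box_f\Dia_cU$, for clopen $U\ni x$, are therefore nonempty and directed. The $f$-cluster of a common point lies in $R_c(x)$. Thus $f\sqsubseteq c$, and $f=c$ by minimality. But then both $R_c(y)$ and $R_c(z)$ meet $Y$, so $Z$ is full on the block.

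Amalgamate along $Z$ at $(x,x)$ with $x\in O$, and put $O':=\pi_1^{-1}O\cap\pi_2^{-1}O$. Each point of $R_c(x^*)$ is mapped into $N\times N$ and, hence, has a coordinate in $Y$. So $x^*\in O'\setminus\Dia_c\tau(O')$ for all $\tau\in\Non$. This makes $c$ tame, a contradiction.\qed
\end{proof}

\begin{lemma}[Escape]\label{lem:escape}
Let $O$ be generic.
\begin{enumerate}
\item If $\Dia_fp\to\Dia_wp\notin\Lg$, then $\Dia_wO$ includes no $f$-cluster.
\item If $f\nleq c$ and $f\nleq d$, then $\Dia_cO\cup\Dia_dO$ includes no $f$-cluster.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\Box_f\tau\in\Non$ iff $\Dia_fp\to\tau\notin\Lg$. This gives the first claim. For the second, suppose $\Dia_fp\to\Dia_cp\vee\Dia_dp\in\Lg$. Then $R_f\subseteq R_c\cup R_d$. If the union of two equivalence relations is total on a set, so is one of them. Hence the $f$-cluster of a point of $O$ lies in $\Dia_cO$ or in $\Dia_dO$, contrary to the first claim.\qed
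\end{proof}

The next three lemmas are used together to spread a property from one point to all points reachable from it.

\begin{lemma}[Word induction]\label{lem:words}
Let $D$ be a down-set. Suppose $\Lambda\subseteq D^*$ contains the empty word, and contains $ew$ whenever $e\in D$ and $uw\in\Lambda$ for all $u\in(e^-)^*$. Then $\Lambda=D^*$.
\end{lemma}
\begin{proof}
By induction on $e$ along $<$, the set $\Lambda$ is closed under prefixing $e$.\qed
\end{proof}

\begin{lemma}[Limit]\label{lem:limit}
Let $D\subseteq A$. Suppose that, for each $u\in D^*$, the formula $\phi\wedge\Box_u\psi$ is true somewhere in some $\Sigma$-model. Then some $\Sigma$-model has a generic set $O$ and a closed $D$-invariant $Y\supseteq O$ such that $\phi$ holds on $O$ and $\psi$ holds on $Y$.
\end{lemma}
\begin{proof}
For a fresh atom $r$, add all $r\to\phi\wedge\Box_u\psi$ with $u\in D^*$ to $\Sigma$. By reflexivity, finitely many words can be replaced by their concatenation. So compactness gives a model in which $r$ is true somewhere. Pull the valuation back along the morphism of Lemma~\ref{lem:generic} to obtain a generic $O$ inside $r$. Let $Y$ be the set where all $\Box_u\psi$ hold.\qed
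\end{proof}

\begin{lemma}[Wedge]\label{lem:wedge}
Let $O$ be generic, let $Y\supseteq O$ be closed and $e^-$-invariant, and put $B:=\Dia_eO\setminus Y$. Then $B$ is open and $e^-$-invariant and includes no $f$-cluster with $f\nless e$. Consequently, the complement of $B\times B$ is a closed bisimulation. In any amalgam at $(x,x)$ with $x\in O$, along any bisimulation that misses $B\times B$,
\[
R_e(x^*)\subseteq\pi_1^{-1}Y\cup\pi_2^{-1}Y.
\]
\end{lemma}
\begin{proof}
An $e$-cluster that meets $B$ also meets $O\subseteq Y$. For $f\nleq e$, use Lemma~\ref{lem:escape}. Finally, both $\pi_i$ map $R_e(x^*)$ into $\Dia_eO$.\qed
\end{proof}

\section{Fragments}\label{sect:fragments}
An interpolant may mention agents that do not occur in the implication, so it is not evident that fragments of $\Lg$ inherit interpolation. We show that the fragments given by down-sets do. Call a down-set $D$ \emph{separated} iff $\Dia_fp\to\Dia_wp\notin\Lg$ for all $f\in A\setminus D$ and $w\in D^*$. Each $\dn c$ is separated. A \emph{$D$-slice} of a space is a nonempty closed $D$-invariant set that includes no $f$-cluster with $f\in A\setminus D$.

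We first record that, for every point $u$ of an $\Lg_D$-space $P$,
\begin{equation}\label{eq:lift}
\begin{array}{c}
\text{some $\Lg$-space has a closed $D$-invariant set $Q$}\\
\text{with a $D$-morphism $h\colon Q\to P$ such that $u\in h(Q)$.}
\end{array}
\end{equation}
Indeed, name the clopen subsets of $P$ by atoms. Let $Q$ consist of the maximal $\Lg$-consistent sets containing all formulas over $D$ that are true throughout $P$, and define $h$ like $\pi_1$ in Lemma~\ref{lem:bap}. The theory of $u$ is $\Lg_D$-consistent, hence $\Lg$-consistent.

\begin{lemma}[Fragment amalgamation]\label{lem:fragment}
Let $D\ne A$ be a separated down-set.
\begin{enumerate}
\item Let $S$ be a closed $D$-bisimulation between $\Lg$-spaces and $(x_1,x_2)\in S$. Then some plain amalgam at $(x_1,x_2)$ has a $D$-slice that contains the root and is mapped into $S$.
\item The logic $\Lg_D$ is hierarchical.
\end{enumerate}
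\end{lemma}
\begin{proof}
1. Pulling $S$ back along the morphisms of Lemma~\ref{lem:generic}, we may assume that $x_i$ lies in a generic set $O_i$. The set $U_i:=\bigcup_{w\in D^*}\Dia_wO_i$ is open and $D$-invariant. As the union is directed and clusters are compact, $U_i$ includes no $f$-cluster with $f\notin D$, by Lemma~\ref{lem:escape}. Hence the union of $S$ and the complement of $U_1\times U_2$ is a closed bisimulation. In an amalgam along it, all points reachable from the root by $D$-steps are mapped into $U_1\times U_2$, and so into $S$. Thus the root lies in the closed $D$-invariant set $Q:=\bigcap_{w\in D^*}\Box_w(\pi_1,\pi_2)^{-1}S$.

Next, some $\Lg$-space has a $D$-slice. To see this, apply Lemma~\ref{lem:limit} to $\Sigma=\{\neg\Box_fr\mid f\in A\setminus D\}$, $\phi=\top$, and $\psi=r$. Its hypothesis for $u$ is witnessed by reading $r$ as $\Dia_vO$, where $O$ is generic and $v$ is $u$ reversed. Take a plain amalgam at the above root and a point of this slice, and intersect the preimages of $Q$ and of the slice.

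2. Given a closed bisimulation between $\Lg_D$-spaces and a pair in it, pull it back along maps $h_1,h_2$ from~\eqref{eq:lift} and apply the first claim. The resulting slice is an $\Lg_D$-space, and with the maps $h_i\pi_i$ it is an amalgam. So $\Lg_D$ has the \BAP{} and fewer agents than $\Lg$.\qed
\end{proof}

\begin{lemma}[Separation]\label{lem:separation}
Every down-set is separated.
\end{lemma}
\begin{proof}
It suffices to show that $\Dia_cp\to\Dia_wp\notin\Lg$ for all $c\in A$ and $w\in A_c^*$.

Suppose first that $c$ is the greatest agent and that the formula belongs to $\Lg$. Then $\Dia_c$ is equivalent to $\Dia_w$, so $\Lg_{A_c}$ is hierarchical by Lemma~\ref{lem:definable} and contains $\Dia_w\Dia_wp\to\Dia_wp$. If $A_c^0$ had a greatest element $d$, we would get $c\le d$. So $A_c$ has two distinct maximal elements. On $\ZZ$, give one of them the clusters $\{2i,2i+1\}$, the other the clusters $\{2i+1,2i+2\}$, and all remaining agents singletons. This frame for $\Lg_{A_c}$ refutes $\Dia_w\Dia_wp\to\Dia_wp$, a contradiction.

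Now let $\dn c\ne A$. Let $\Lambda$ be the set of $w\in A_c^*$ such that some $\Lg$-space has a clopen $c^-$-invariant set $P$ with $\Dia_cP\nsubseteq\Dia_wP$. We verify the conditions of Lemma~\ref{lem:words}.

The logic $\Lg_{\dn c}$ is hierarchical by Lemma~\ref{lem:fragment}. Put $\chi:=\Box_c\bigwedge_{f\in c^-}(p\to\Box_fp)$. The two-world frame where only $R_c$ is total shows that $\neg p\wedge\Dia_cp\wedge\chi$ is consistent with $\Lg_{\dn c}$, hence with $\Lg$. Taking for $P$ the truth set of $p\wedge\chi$, we see that $\Lambda$ contains the empty word.

Let $d\in A_c$ and $uw\in\Lambda$ for all $u\in(d^-)^*$. Lemma~\ref{lem:limit} gives a clopen $c^-$-invariant $P$, a generic $O\subseteq\Dia_cP$, and a closed $d^-$-invariant $Y\supseteq O$ disjoint from $\Dia_wP$. In particular, $O\cap P=\varnothing$. We first arrange, in addition, that
\begin{equation}\label{eq:apart}
P\subseteq\Dia_cO\setminus\Dia_dO.
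\end{equation}
Put $N:=\Dia_cO\cap\Dia_dO$. If $f\le c$ and $f\le d$, then $f<c$, and $N$ and $P$ are invariant under $f$. For all other $f$, the set $N$ includes no $f$-cluster. Hence the complement of $(P\cap N)\times N$ is a closed bisimulation. Amalgamate along it at $(x,x)$ with $x\in O$. The sets $O':=\pi_1^{-1}O\cap\pi_2^{-1}O$, $\pi_1^{-1}P\cap\Dia_cO'$, and $\pi_1^{-1}Y$ have the properties required of $O$, $P$, and $Y$, including~\eqref{eq:apart}.

Assume~\eqref{eq:apart}, and put $B:=\Dia_dO\setminus Y$ and $\bar P:=\Dia_cO\setminus P$. Both $P$ and $\bar P$ are $c^-$-invariant and include no $f$-cluster with $f\nless c$. So the complement of $P\times\bar P$ is a bisimulation, as is the complement of $B\times B$ by Lemma~\ref{lem:wedge}. We claim that their intersection $Z$ is a bisimulation too. Let $(y,z)\in Z$ and $f\in A$. Since $B\cap P=\varnothing$, a given $y'\in R_f(y)$ is affected by at most one of the two prohibitions, and so has a partner in $R_f(z)$. Conversely, let $z'\in R_f(z)$. If $f<c$ or $f<d$, the whole block misses one of the two forbidden sets, and $z'$ has a partner. Otherwise, it is enough to find a point of $R_f(y)$ outside $B\cup P$.
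\begin{itemize}
\item If $R_f(y)$ meets $O$, take a point of $O$.
\item If it does not and $f=c$, the cluster misses $P$ and is not included in $B$.
\item If it does not and $f=d$, the cluster misses $B$ and is not included in $P$.
\item If $f\notin\{c,d\}$, use the second claim of Lemma~\ref{lem:escape}.
\end{itemize}

Amalgamate along $Z$ at $(x,x)$ with $x\in O$, and put $P':=\pi_1^{-1}P\cap\pi_2^{-1}P$. Some point of $R_c(x^*)$ has its first coordinate in $P$. Its second coordinate lies in $\Dia_cO\setminus\bar P=P$. So $x^*\in\Dia_cP'$. By Lemma~\ref{lem:wedge}, each point of $R_d(x^*)$ has a coordinate in $Y$, so $x^*\notin\Dia_d\Dia_wP'$. Thus $dw\in\Lambda$.\qed
\end{proof}

Lemma~\ref{lem:fragment} now applies to all down-sets $D\ne A$. It gives control over closed sets only. To obtain clopen ones, we forbid the pairs that are close to the diagonal.

\begin{lemma}[Avoidance]\label{lem:avoid}
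Let $I\subseteq A^0$. For $d\in I$, let $Q_d$ be a closed union of $d$-clusters of an $\Lg$-space $M$, and put $\Gamma_d:=R_d\cap(Q_d\times Q_d)$. Suppose that
\begin{itemize}
\item[$(*)$] for all $f\in A$, all $f$-clusters $C$, and all $y\in M$, there is a $z\in C$ such that $(y,z)\notin\Gamma_d$ for all $d\in I$ with $d\ngeq f$.
\end{itemize}
Then there are clopen unions of $d$-blocks $\Gamma_d^+\supseteq\Gamma_d$ such that the complement $Z_0$ of $\bigcup_{d\in I}\Gamma_d^+$ is full on every $f$-block that misses all $\Gamma_d^+$ with $d\ge f$. In particular, $Z_0$ is a closed bisimulation. If $Q_d$ is clopen, one can take $\Gamma_d^+\subseteq Q_d\times Q_d$.
\end{lemma}
\begin{proof}
If a clopen rectangle $U\times V$ misses $\Gamma_d$, then so do $\Dia_dU\times\Dia_dV$ and its converse. Hence $\Gamma_d$ is the intersection of a directed family of clopen symmetric unions of $d$-blocks. For a choice of such sets $\Gamma_d^+$ and an agent $f$, consider the set of all $(y,x)$ with $\{y\}\times R_f(x)\subseteq\bigcup_{d\ngeq f}\Gamma_d^+$. This set is closed, it shrinks with the $\Gamma_d^+$, and by $(*)$ the intersection over all choices is empty. By compactness, $(*)$ holds for all sufficiently small $\Gamma_d^+$ in place of $\Gamma_d$. Together with symmetry, this gives fullness. Finally, for $d\ge f$, an $f$-block lies either inside or outside $\Gamma_d^+$, so $Z_0$ is a bisimulation.\qed
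\end{proof}

Let $T_D$ be the frame for the agents in $D$ whose worlds are the tuples in $\{0,1\}^{D^0}$, with $R_a$ being agreement in all coordinates $d\ge a$. It satisfies the comparisons of $\Lg_D$.

\begin{lemma}[Isolation]\label{lem:isolate}
Let $D\ne A$ be a down-set, $Q_0$ a nonempty closed $D$-invariant subset of an $\Lg$-space $M$, and $F$ a finite frame for $\Lg_D$. Then there are a morphism of $\Lg$-spaces $\pi\colon K\to M$, a clopen $D$-slice $Q\subseteq\pi^{-1}Q_0$, and a map $\kappa\colon Q\to F$ such that $(\pi,\kappa)\colon Q\to M\times F$ is a $D$-morphism.
\end{lemma}
\begin{proof}
As $\Lg_D$ is hierarchical, $Q_0\times F\times T_D$ is an $\Lg_D$-space. Take a $D$-morphism $h$ into it from~\eqref{eq:lift}. The graph of the first component of $h$ is a closed $D$-bisimulation between two $\Lg$-spaces. By Lemma~\ref{lem:fragment}, we obtain a morphism $\rho\colon M'\to M$, a $D$-slice $Q'\subseteq M'$, and a $D$-morphism of the form $(\rho,\kappa',t)\colon Q'\to Q_0\times F\times T_D$.

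Apply Lemma~\ref{lem:avoid} to $M'$ with $I=D^0$ and all $Q_d=Q'$. Condition $(*)$ is clear unless $y\in Q'$ and $C\subseteq Q'$. In that case $f\in D$, and we choose $z\in C$ such that $t(z)$ and $t(y)$ differ in all coordinates $d\ngeq f$.

Let $\Delta=\Gamma_0$ be the diagonal of $Q'$. It is a $D$-bisimulation, and $Z_0$ is full on all $f$-blocks with $f\notin D$. So $\Delta\cup Z_0$ is a closed bisimulation. Amalgamate along it at a pair in $\Delta$, and let $Q$ be the preimage of $\Delta$. Since $\Delta$ and $Z_0$ are closed and disjoint, $Q$ is clopen. For $d\in D$, a $d$-block meeting $\Delta$ lies in $\Gamma_d$ and misses $Z_0$, so $Q$ is $D$-invariant. As $\pi_1(Q)\subseteq Q'$, it is a $D$-slice. Put $\pi:=\rho\pi_1$ and $\kappa:=\kappa'\pi_1$.\qed
\end{proof}

\begin{lemma}[Globalization]\label{lem:global}
If $D\ne A$ is a down-set and $F$ is a finite frame for $\Lg_D$, then some $\Lg$-space has a $D$-morphism into $F$.
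\end{lemma}
\begin{proof}
Using one atom for each world of $F$, let $\Sigma$ say that an atom $q$ denotes a $D$-invariant set $Q$ equipped with a $D$-morphism $\kappa\colon Q\to F$. Let $\Lambda$ be the set of $w\in A^*$ such that $\Box_wq$ is true somewhere in some $\Sigma$-model. It contains the empty word by Lemma~\ref{lem:isolate}.

Suppose $uw\in\Lambda$ for all $u\in(e^-)^*$. By Lemmas~\ref{lem:limit} and~\ref{lem:wedge}, some $\Sigma$-model has an amalgam with itself in which each point of $R_e(x^*)$ has a coordinate in $\Box_wQ$. Interpret $q$ by $\pi_1^{-1}Q\cup\pi_2^{-1}Q$, using the map $\kappa\pi_1$ on $\pi_1^{-1}Q$ and $\kappa\pi_2$ on the rest. Both parts are clopen and $D$-invariant, so this is a $\Sigma$-model. Its root satisfies $\Box_e\Box_wq$.

By Lemma~\ref{lem:words}, $\Lambda=A^*$. Lemma~\ref{lem:limit}, applied to the set of all agents, gives a nonempty closed invariant subset of $q$. This is the required space.\qed
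\end{proof}

\section{Splitting the Agents}\label{sect:split}
\begin{definition}[Grading]
Let $c\in A$ and $m\ge1$. An \emph{$m$-grading for $c$} is a continuous $A_c$-invariant map $g$ from an $\Lg$-space to $\{0,\dots,m\}$ whose values on each $c$-cluster form an initial segment $\{0,\dots,j\}$. The agent $c$ \emph{splits} iff, for every $m$, some $m$-grading for $c$ takes all $m+1$ values on every $c$-cluster.
\end{definition}

Unlike the maps in Lemma~\ref{lem:global}, two gradings cannot be merged by distinguishing cases. They can be merged at the price of half of their values, provided that they are never large at the same time.

\begin{lemma}[Spreading]\label{lem:spread}
If, for every $m$, some $m$-grading for $c$ takes the value $m$, then $c$ splits.
\end{lemma}
\begin{proof}
With one atom for each value, being an $m$-grading is expressed by a set of formulas true everywhere. Let $\Lambda$ be the set of $w\in A^*$ such that, for every $m$, there are an $m$-grading $g$ and a point $x\in\Box_w\Dia_cg^{-1}(m)$ with $g(x)=0$. By assumption, $\Lambda$ contains the empty word.

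Suppose $uw\in\Lambda$ for all $u\in(e^-)^*$, and fix $m$. Lemma~\ref{lem:limit} gives a $2m$-grading $g$, a generic $O\subseteq g^{-1}(0)$, and a closed $e^-$-invariant $Y$ with $O\subseteq Y\subseteq\Box_w\Dia_cg^{-1}(2m)$. Put $B:=\Dia_eO\setminus Y$ and
\[
Z:=\{(y,z)\mid g(y)+g(z)\le2m\}\setminus(B\times B).
\]
This relation is closed and symmetric. Given $(y,z)\in Z$ and $y'\in R_f(y)$, we look for a partner of $y'$ in $R_f(z)$. If $f\in A_c$, then $g$ is constant on both clusters and Lemma~\ref{lem:wedge} applies. Otherwise $f\ge c$, so $R_f(z)$ contains a zero of $g$. Any zero will do if $y'\notin B$ or if $R_f(z)$ misses $B$, and one of these holds when $f<e$. So let $y'\in B$ and let $R_f(z)$ meet $B$. If $f=e$, take a point of $O$. If $f\nleq e$, choose $z'\in R_f(z)\setminus\Dia_eO$. When $c\le e$, take a zero in $R_c(z')$, which is also outside $\Dia_eO$. When $c\nleq e$, the map $g$ vanishes on $\Dia_eO$, so $g(y')=0$ and $z'$ itself is a partner. Thus $Z$ is a bisimulation.

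On an amalgam along $Z$ at $(x,x)$ with $x\in O$, define
\[
g':=\max(0,\;g\pi_1-m,\;g\pi_2-m).
\]
Suppose $g'$ takes a value $j>0$ on a $c$-cluster, say because $g\pi_1$ takes the value $m+j$. For each $0\le i\le j$, the cluster has a point where $g\pi_1=m+i$. There $g\pi_2\le m$, so $g'=i$. Hence $g'$ is an $m$-grading. It vanishes at the root and equals $m$ wherever some $g\pi_i$ equals $2m$. By Lemma~\ref{lem:wedge}, $x^*\in\Box_e\Box_w\Dia_cg'^{-1}(m)$. So $ew\in\Lambda$.

By Lemma~\ref{lem:words}, $\Lambda=A^*$. For each $m$, Lemma~\ref{lem:limit} now gives an $m$-grading $g$ and a nonempty closed invariant subset of $\Dia_cg^{-1}(m)$. Restrict $g$ to this subset.\qed
\end{proof}

\begin{lemma}[Construction of gradings]\label{lem:grading}
Let $c$ be a maximal agent and $D:=A_c=A\setminus\{c\}$. Suppose that some $\Lg$-space has a nonempty closed $D$-invariant set $Q$ such that
\begin{itemize}
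\item[\textup{(a)}] no $c$-cluster meeting $Q$ includes an $f$-cluster with $f\nleq c$.
\end{itemize}
Then $c$ splits.
\end{lemma}
\begin{proof}
By induction on $m\ge1$, we find an $m$-grading $g$ such that $Q=g^{-1}(m)$ is nonempty and satisfies (a) and
\begin{itemize}
\item[(b)] for $f\in D$ and any point $y$, no $f$-cluster in $Q$ is covered by the sets $R_d(y)$ with $d\in A^0$ and $d\ngeq f$.
\end{itemize}
Lemma~\ref{lem:spread} then finishes the proof. Since morphisms map clusters onto clusters, each of (a) and (b) passes from $Q$ to all subsets of its preimage under a morphism.

For $m=1$, apply Lemma~\ref{lem:isolate} to the given set and $F=T_D$. The characteristic function of the resulting clopen $D$-slice $Q$ is a $1$-grading, and $Q$ satisfies (a). For (b), note that $(\pi,\kappa)$ maps an $f$-cluster $C\subseteq Q$ onto a product of two $f$-clusters. So we can choose $z\in C$ meeting two requirements at once. If $f\nleq c$, we require $\pi z\notin R_c(\pi y)$, which (a) permits. If $y\in Q$, we require that $\kappa z$ and $\kappa y$ differ in all coordinates $d\ngeq f$. Then $z$ is not covered, because for $y\notin Q$ the sets $R_d(y)$ with $d\in D^0$ miss $Q$ altogether.

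Given $g$ and $Q$ for $m$, apply Lemma~\ref{lem:avoid} with $I=A^0$, $Q_c=\Dia_cQ$, and $Q_d=Q$ for $d\in D^0$. For $f=c$, condition $(*)$ is witnessed by a zero of $g$. For $f\in D$, it follows from (b) if $C\subseteq Q$ and from (a) if $C\cap Q=\varnothing$. We take $\Gamma_d^+\subseteq Q\times Q$ for $d\in D^0$. Let $\Delta$ be the diagonal of $Q$, and put
\[
W:=\{(y,z)\in R_c\mid\text{exactly one of $y$ and $z$ lies in }Q\}.
\]
The sets $\Delta$, $W$, and $Z_0$ are closed and pairwise disjoint. Their union $Z$ is a bisimulation, for the following reasons.
\begin{itemize}
\item A $c$-block meeting $\Delta\cup W$ has the form $C\times C$, where $C$ meets both $Q$ and its complement. So $W$ is full on it.
\item The diagonal $\Delta$ is a $D$-bisimulation.
\item Let an $f$-block with $f\in D$ meet $W$. If $f<c$, it lies in $W$. If $f\nleq c$, it misses $Q\times Q$ and, hence, all $\Gamma_d^+$ with $d\ge f$. So $Z_0$ is full on it.
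\end{itemize}

Amalgamate along $Z$ at a pair in $\Delta$, and let $Q'$ be the preimage of $\Delta$. It is nonempty and clopen. It is $D$-invariant because, for $d\in D$, the $d$-blocks meeting $\Delta$ miss $W\cup Z_0$. Let $g'$ equal $m+1$ on $Q'$ and $g\pi_1$ elsewhere. On a $c$-cluster missing $Q'$, the values of $g'$ form an initial segment. A $c$-cluster meeting $Q'$ is mapped into a block $C\times C\subseteq\Gamma_c$, and so into $\Delta\cup W$. It has all values below $m$, since $g$ has them on $C\setminus Q$. It also has a point whose second coordinate is in $C\setminus Q$. This point is mapped into $W$, so its first coordinate is in $Q$ and its value is $m$. Hence $g'$ is an $(m+1)$-grading, and $Q'\subseteq\pi_1^{-1}Q$ satisfies (a) and (b).\qed
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Every agent splits.
\end{lemma}
\begin{proof}
If $c$ is not maximal, then $A_c\cup\{c\}$ is a down-set other than $A$. Apply Lemma~\ref{lem:global} to it and to the frame $\{0,\dots,m\}$ where $R_c$ is total and all other relations are equality.

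Let $c$ be maximal, and put $X:=A\setminus\dn c$. We verify the hypothesis of Lemma~\ref{lem:grading}. Suppose first that $|X|\ne1$. For each minimal element $f$ of $X$, the set $\dn c\cup\{f\}$ is a down-set other than $A$. Lemma~\ref{lem:global}, applied to the two-world frame where only $R_f$ is total, gives an $\Lg$-space in which no $c$-cluster includes an $f$-cluster. Iterated plain amalgams give one space that has this property for all minimal $f\in X$, hence for all $f\in X$. Take the whole space for $Q$.

Now let $X=\{f\}$. Then $f$ is maximal and $c\in A\setminus\dn f$. If $A\setminus\dn f\ne\{c\}$, then $f$ splits by the previous case. So some $\Lg$-space carries a map that is constant on all $c$-clusters and on no $f$-cluster, and we again take the whole space. If $A\setminus\dn f=\{c\}$, then $A_c=\dn f$ and $f^-\subseteq\dn c$. Take a generic $O$ and apply Lemma~\ref{lem:wedge} with $e=f$ and $Y=\Dia_cO$. In the amalgam, $Q:=R_f(x^*)$ is closed and $A_c$-invariant. Each $c$-cluster meeting $Q$ is mapped into $\Dia_cO$ by $\pi_1$ or $\pi_2$. By Lemma~\ref{lem:escape}, it includes no $f$-cluster.\qed
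\end{proof}

\section{The Classification}\label{sect:class}
\begin{lemma}[Cubes]\label{lem:cube}
Let $k\ge2$, and let $(D_j)_{j\in J}$ be a finite nonempty family of down-sets. Let $G$ be the frame on $\ZZ_k^J$ in which $R_a$ is agreement in all coordinates $j$ with $a\in D_j$. Then $G$ validates $\Lg$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:split} and plain amalgams, some $\Lg$-space $K$ carries, for every $c\in A$, a continuous $A_c$-invariant map $g^c\colon K\to\ZZ_k^J$ that is onto on each $c$-cluster. Define $\theta\colon K\to G$ by $\theta_j:=\sum_{c\in A\setminus D_j}g^c_j$. Since $D_j\subseteq A_c$ for $c\notin D_j$, the map $\theta$ preserves all $R_a$.

Within an $a$-cluster, we can change $g^a$ arbitrarily and keep all other $g^c$. Indeed, an $a$-step setting $g^a$ disturbs only the $g^c$ with $c<a$, and these can be restored by $c$-steps, treating greater agents before smaller ones. In this way the $\theta_j$ with $a\notin D_j$ receive arbitrary values. So $\theta$ is a morphism, and $\Lg$ is valid at the points of its image. Translations are automorphisms of $G$, so $\Lg$ is valid at all points.\qed
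\end{proof}

\begin{lemma}[Finite frames]\label{lem:finite}
Every finite frame $F$ in which $a\le b$ implies $R_a\subseteq R_b$ validates $\Lg$.
\end{lemma}
\begin{proof}
Let $k>|F|$. For $d\in A^0$, choose $\gamma_d\colon F\to\ZZ_k\setminus\{0\}$ such that $\gamma_d(u)=\gamma_d(v)$ iff $uR_dv$. The map $\gamma:=(\gamma_d)_{d\in A^0}$ is injective. Write $u\sim_av$ iff $v$ is reachable from $u$ by $a^-$-steps.

Let $G$ be the cube with coordinates $t_d$ for $d\in A^0$ and $r_a,s_a$ for $a\in A$, whose down-sets are $\dn d$, $\dn a$, and $A_a$ respectively. An $e$-step in $G$ can change exactly the $t_d$ with $d\ngeq e$, the $r_a$ with $a\ngeq e$, and the $s_a$ with $a\le e$. Put
\[
\mu_a(y,z):=s_a(y)+r_a(y)-r_a(z).
\]
Let $Z$ consist of the pairs $(y,z)\in G\times G$ such that $t(y)-t(z)=\gamma(u)$ for some $u\in F$, called the \emph{colour} of the pair, and such that, for all $a\in A$ and $v\in R_a(u)$,
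\begin{equation}\label{eq:request}
\mu_a(y,z)=\gamma_0(v)\quad\Longrightarrow\quad u\sim_av.
\end{equation}
One may read $\mu_a$ as a request for the colour $v$. The value $0$ requests nothing.

We check that $Z$ is full on the $e$-block of a pair $(y,z)\in Z$ of colour $u$. For $a>e$, the value $\mu_a$ is constant on the block, and all colours in $R_e(u)$ are $\sim_a$-equivalent to $u$. So~\eqref{eq:request} needs attention only for $a=e$ and $a\ngeq e$.
\begin{itemize}
\item Let $y'\in R_e(y)$. The value $\mu_e(y',z')$ is the same for all $z'\in R_e(z)$. If it is $\gamma_0(v)$ with $v\in R_e(u)$, put $u':=v$, and otherwise put $u':=u$. Choose $z'\in R_e(z)$ with $t(z')=t(y')-\gamma(u')$, using $r_a(z')$ to make $\mu_a=0$ for all $a\ngeq e$.
\item Let $z'\in R_e(z)$. Choose $y'\in R_e(y)$ with $t(y')=t(z')+\gamma(u)$, using $s_e(y')$ to make $\mu_e=0$ and $r_a(y')$ to make $\mu_a=0$ for all $a\ngeq e$.
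\end{itemize}

Every $u_0\in F$ is the colour of a pair in $Z$ with all $\mu_a=0$. By Lemma~\ref{lem:cube}, there is an amalgam $K$ along $Z$ at this pair. Let $\kappa\colon K\to F$ assign to each point the colour of its image. This map is continuous and preserves all $R_a$. We show by induction along $<$ that $\kappa(R_a(x))=R_a(\kappa x)$. Let $v\in R_a(\kappa x)$. On $R_a(x)$, the maps $r_a\pi_1$ and $r_a\pi_2$ are constant, while $s_a\pi_1$ takes every value. So $\mu_a=\gamma_0(v)$ at some $x'\in R_a(x)$, and $\kappa x'\sim_av$ by~\eqref{eq:request}. By the induction hypothesis, a path of $a^-$-steps from $\kappa x'$ to $v$ lifts to $K$, and the lift stays in $R_a(x)$. Thus $\kappa$ is a morphism, and $\Lg$ is valid at $u_0$.\qed
\end{proof}

We now drop the three standing assumptions.

\begin{theorem}[Classification]\label{th:main}
Let $n$ be finite, and let $\Lg$ be a consistent normal extension of $\Sfive_n$. The following are equivalent:
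\begin{enumerate}
\item $\Lg$ has the \LIP;
\item $\Lg$ has the \BAP;
\item $\Lg$ is hierarchical.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:bap} and Proposition~\ref{prop:horn}, it remains to derive 3 from 2. We use induction on $n$. For $n=0$, the only logic is classical logic.

Suppose an agent $c$ satisfies $c\le b\le c$ for some $b\in A^0\setminus\{c\}$. By Lemma~\ref{lem:definable} and the induction hypothesis, $\Lg_{A\setminus\{c\}}$ is hierarchical. The logic $\Lg$ is obtained from it by adding these two comparisons.

Otherwise, all standing assumptions hold. The comparisons in $\Lg$ axiomatize a hierarchical logic ${\sf H}\subseteq\Lg$. By Proposition~\ref{prop:fmp}, each formula outside $\sf H$ is refuted in a finite frame for $\sf H$. This frame validates $\Lg$ by Lemma~\ref{lem:finite}. So $\Lg={\sf H}$.\qed
\end{proof}

\begin{corollary}[Counting]
Let $\mathrm{pre}(k)$ be the number of preorders on a $k$-element set. Exactly $\sum_{k=0}^n\binom nk\mathrm{pre}(k)$ consistent normal extensions of $\Sfive_n$ have the \LIP. All of them are finitely axiomatizable, have the finite model property, and are decidable.
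\end{corollary}
\begin{proof}
Use Proposition~\ref{prop:fmp}. A preorder on $A^0$ with least element $0$ is given by the set of agents $a\nleq0$ and a preorder on this set.\qed
\end{proof}
Since $\mathrm{pre}(k)=1,1,4,29,355$ for $k=0,\dots,4$, this gives the numbers in the abstract.

\section{Interaction and Group Knowledge}
A counterexample to interpolation in one logic says nothing about its extensions. Theorem~\ref{th:main} treats all extensions at once.

\begin{corollary}[Commuting agents]
Let a logic contain $\Box_a\Box_bp\leftrightarrow\Box_b\Box_ap$ for all $a,b\in A$. It has the \LIP{} iff it is hierarchical and any two agents are comparable.
\end{corollary}
\begin{proof}
Let $a$ and $b$ be incomparable in a hierarchical logic. On $\{1,2,3\}$, let $R_d$ be the least equivalence relation that connects $1$ with $2$ if $d\ge a$, and $2$ with $3$ if $d\ge b$. In this frame for the logic, $R_a$ and $R_b$ do not commute.\qed
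\end{proof}

Common knowledge $\Box_C$ is itself an $\Sfive$ modality, so it may be treated as an additional agent.

\begin{corollary}[Common knowledge]
Let $A\ne\varnothing$, and let a logic for the agents $A\cup\{C\}$ contain $\Box_Cp\to\Box_ap$ for all $a\in A$, as well as the induction axiom $\Box_C(p\to\bigwedge_{a\in A}\Box_ap)\to(p\to\Box_Cp)$. If it has the \LIP, then it contains $\Box_Cp\leftrightarrow\Box_ap$ for some $a\in A$.
\end{corollary}
\begin{proof}
Otherwise, the two-world frame where only $R_C$ is total satisfies all comparisons of the logic. By Theorem~\ref{th:main}, it validates the logic. But it refutes the induction axiom.\qed
\end{proof}

The distributed knowledge of a nonempty group $G\subseteq A$ is the modality of $R_G:=\bigcap_{a\in G}R_a$. A \emph{dependency} is a frame condition $R_G\subseteq R_a$ with $a\in A^0$. It says that the pooled information of $G$ determines the information of $a$ or, for $a=0$, the world.

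\begin{corollary}[Distributed knowledge]
In the language with a distributed knowledge modality for each nonempty group, the logic of a nonempty class $\mathcal C$ of frames has the \LIP{} iff it is the logic of all frames satisfying some set of dependencies.
\end{corollary}
\begin{proof}
Regard the $2^n-1$ groups as agents. The definition of $R_G$ and the dependencies are universal Horn conditions, so Proposition~\ref{prop:horn} gives one direction. Conversely, let the logic of $\mathcal C$ have the \LIP, and let $\mathcal C'\supseteq\mathcal C$ be defined by the dependencies that hold throughout $\mathcal C$. By Theorem~\ref{th:main}, the logic of $\mathcal C$ is axiomatized by comparisons of groups. Each of these expresses a conjunction of dependencies and is therefore valid in $\mathcal C'$. So the two classes have the same logic.\qed
\end{proof}

\section{Craig Interpolation}
Polarities are essential to Theorem~\ref{th:main}. The following examples rest on the rigidity of two-world clusters. For unimodal examples of bounded branching, see Kostrzycka~\cite{Kostrzycka}.

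\begin{proposition}
For $n\ge3$, continuum many normal extensions of $\Sfive_n$ have the \CIP.
\end{proposition}
\begin{proof}
Let $H$ be a group generated by elements $h_a$, for $a\in A$, with $h_a^2=1$. Let $\Lg^H$ be the logic of all nonempty $H$-sets, with $R_a(x):=\{x,h_ax\}$. The formula $\bigcirc_ap:=\Box_ap\vee(\neg p\wedge\Dia_ap)$ is true at $x$ iff $p$ is true at $h_ax$. So $\Lg^H$ determines the relations among the generators. Three involutions generate continuum many pairwise non-isomorphic groups~\cite{Grigorchuk}, and we obtain continuum many logics.

For the \CIP, repeat the proof of Proposition~\ref{prop:horn} with saturated $H$-sets, calling all formulas in the common atoms shared. Since each $\bigcirc_a$ is definable, $Z$ is closed under the diagonal action of $H$. Use the frame given by this action in place of the componentwise one. Both projections still map clusters onto clusters, so the rest of the proof is unchanged.\qed
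\end{proof}

\section{Conclusion and Future Work}
For finitely many $\Sfive$ agents, Lyndon interpolation holds in a consistent normal logic exactly when the logic says nothing beyond who knows at least as much as whom and who is omniscient. In particular, the \LIP{} forces Kripke completeness and decidability.

Our amalgams use bisimulations, such as the complement of $B\times B$, that the \CIP{} does not provide. It would be interesting to know whether every extension of $\Sfive_n$ with the \CIP{} but without the \LIP{} involves some form of bounded branching, as the logics $\Lg^H$ do. The proof also relies on reflexivity, on symmetry, and on induction over the number of agents. It therefore leaves open the classification for logics of belief and for infinitely many agents.

\begin{thebibliography}{99}
\bibitem{BFK} M.~B\'ilkov\'a, W.~Fussner, and R.~Kuznets. Agent interpolation for knowledge. arXiv:2505.23401, 2025.
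\bibitem{BdRV} P.~Blackburn, M.~de~Rijke, and Y.~Venema. \emph{Modal Logic}. Cambridge University Press, 2001.
\bibitem{Grigorchuk} R.~I. Grigorchuk. Degrees of growth of finitely generated groups, and the theory of invariant means. \emph{Math. USSR Izvestiya}, 25:259--300, 1985.
\bibitem{Kostrzycka} Z.~Kostrzycka. On interpolation in NEXT(KB.Alt(2)). \emph{Bulletin of the Section of Logic}, 47(3):159--170, 2018.
\bibitem{Kurahashi} T.~Kurahashi. Lyndon interpolation property for extensions of S4 and intermediate propositional logics. arXiv:2407.00505, 2024.
\bibitem{Kuznets} R.~Kuznets. Multicomponent proof-theoretic method for proving interpolation properties. \emph{Annals of Pure and Applied Logic}, 169(12):1369--1418, 2018.
\bibitem{LSup} Lyndon interpolation and amalgamation properties. Preprint, arXiv:2612.35424, 2026.
\bibitem{Maksimova} L.~L. Maksimova. The Lyndon interpolation theorem in modal logics. In \emph{Mathematical Logic and the Theory of Algorithms}. Nauka, Novosibirsk, 1982. In Russian.
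\bibitem{Marx} M.~Marx. Interpolation in modal logic. In \emph{Algebraic Methodology and Software Technology}, LNCS 1548. Springer, 1998.
\bibitem{MarxAreces} M.~Marx and C.~Areces. Failure of interpolation in combined modal logics. \emph{Notre Dame Journal of Formal Logic}, 39(2):253--273, 1998.
\bibitem{MLS} R.~Murai, S.~Liu, and K.~Sano. Analytic cut in epistemic logics with distributed knowledge. In \emph{Advances in Modal Logic 2026}, EPTCS 447, pages 636--654, 2026.
\bibitem{SV} S.~Santschi and N.~C. Vooijs. Interpolation above S4. arXiv:2604.22020, 2026.
\bibitem{Studer} T.~Studer. Common knowledge does not have the Beth property. \emph{Information Processing Letters}, 109(12):611--614, 2009.
\end{thebibliography}
\end{document}
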